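# HOW FAST CAN AN ITERATION WITH $A$ AND $A^*$ BE, GIVEN THE FIELD OF VALUES?

Claude

*Autonomous unpublished manuscript*

**Abstract.** GMRES and CGS work with polynomials in $A$, and CGN with polynomials in $A^*A$. How much is gained if $A$ and $A^*$ may be combined freely? We answer this question, in exact arithmetic, for the class of matrices whose field of values lies in a given compact convex set $K$ not containing the origin. Let a step consist of multiplying one vector by both $A$ and $A^*$. The smallest relative residual that can be guaranteed after $n$ steps, uniformly in the dimension, lies between $\rho^{n+1}$ and an absolute constant times $\rho^{n+1}$, where $\rho$ is the largest Chebyshev convergence factor of an ellipse *inscribed* in $K$. The lower bound holds for all adaptive and randomized algorithms, even on normal matrices. The factor $\rho$ is attained by a new stationary iteration that stores at most nine vectors, and asymptotically by a variant that is not told $K$. For lens-shaped sets with a fixed corner angle, the new iteration needs $O(\sqrt\kappa)$ steps per digit, while CGN needs order $\kappa$ and GMRES and CGS need at least order $\kappa^\nu$. Here $\kappa$ is the ratio of the extreme moduli in $K$, and $\nu$ takes every value in $(\frac12,1)$ as the angle varies.

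**Key words.** iterative method, field of values, GMRES, CGN, CGS, Chebyshev iteration, inscribed ellipse, matrix-vector complexity

**AMS subject classifications.** 65F10, 15A60, 68Q17

## 1. Introduction

Nachtigal, Reddy, and Trefethen [15] compared three iterations for a nonsymmetric system

$$Ax=b,\qquad A\in\mathbb C^{N\times N},$$

namely CGN, GMRES, and CGS, and showed that each can be far better than the other two. They knew of no method that beats the best of the three by more than a constant factor, special initial residuals aside. Behind their comparison lies the question of how fast an iteration can be at all.

For Hermitian positive definite matrices with spectrum in a given interval, the answer is the Chebyshev rate, and a three-term recurrence attains it [16]. The nonsymmetric counterpart of this class is defined by the half-plane condition of [15, §6]: the field of values $W(A)$ lies in a compact convex set $K$ with $0\notin K$. In this paper we find the optimal rate for every such $K$, together with a short recurrence that attains it.

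Let $g_K$ be the Green function of the exterior of $K$ with pole at infinity, and put $\gamma(K)=\exp(-g_K(0))$. This is the worst-case convergence factor of GMRES on the class [3], [10]. For an ellipse it is the factor of the Chebyshev iteration. Our answer is

$$\rho(K)=\max\{\gamma(E):\ E\subseteq K,\ E\text{ a filled ellipse}\}.\tag{1.1}$$

Segments and points count as ellipses, with $\gamma=0$ for a point.

An algorithm receives $b$ and learns about $A$ only through *steps*. In a step it chooses a vector $v$ and is given $Av$ and $A^*v$. All other computation is free, and arithmetic is exact.

**THEOREM 1.** *Let $K\subset\mathbb C\setminus\{0\}$ be compact and convex, with more than one point, and let $\rho=\rho(K)$.*

(a) *There is a stationary iteration, depending only on $K$ and storing at most nine vectors, whose iterate after $n$ steps satisfies*

$$\|b-Ax_n\|\le\frac{2\rho^{n+1}}{1-\rho}\,\|b\|$$

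*whenever $W(A)\subseteq K$. For each $n$, a modified $n$-step algorithm achieves $C\rho^{n+1}\|b\|$, where $C$ is an absolute constant.*

(b) *For every $n$, every $\delta>0$, and all sufficiently large $N$, there is a random pair $(A,b)$, with $A$ normal and $W(A)\subseteq K$, such that the output $x$ of any deterministic or randomized $n$-step algorithm satisfies*

$$\|b-Ax\|\ge(1-\delta)\rho^{n+1}\|b\|$$

*with probability at least $1-\delta$. This remains true if each step may treat any fixed number of vectors simultaneously.*

The Green function decreases strictly when a convex set is enlarged. Hence $\rho(K)<\gamma(K)$ unless $K$ is itself an ellipse. A step costs two products where GMRES uses one, but the ratio $\log\rho/\log\gamma$ can be arbitrarily large. If products are counted singly, Theorem 1 determines the optimal rate to within a factor of two.

The closest recent results concern matrix-vector complexity. Dereziński, Epperly, and Meyer [9] show that CGN is optimal, up to a constant, when only the condition number $\kappa$ is known. Chen, Epperly, Mahoney, Meyer, and Urschel [5] consider normal matrices whose eigenvalues avoid a sector of angle $\theta$. They show that algorithms without $A^*$ need order $\theta^{-2}\kappa^{\pi/\theta}$ products per digit. With $A^*$, Theorem 1 lowers the exponent to $\frac12$ for every fixed $\theta\in(\pi,2\pi)$.

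That $A^*$ can help for particular shapes is known. Methods that solve systems with the Hermitian part of $A$ [2], [17] can be combined with an inner iteration, and for sectors this gives order $\sqrt\kappa$ up to logarithmic factors. Accelerated splitting methods from optimization [6], [7] give the right order for rectangles, and [1] studies other spectral shapes. Polynomials in $z$ and $\bar z$ have been used for normal matrices by Huhtanen [12]. We know of no earlier determination of the optimal factor for general $K$.

Several of our ideas have precedents. The representation (3.1) is, for a triangle, the one behind Mirman's dilation theorem; see [8]. Our iteration alternates a Cayley transform with a reflection, as do the Peaceman–Rachford method and the Eyre–Milton scheme for composites [11]. Inscribed ellipses are the extremal curves in the pluripotential theory of real convex bodies [4], which governs polynomial approximation in the commuting variables $z,\bar z$. That theory and Lempert's duality for extremal discs [13] suggested (1.1), although our proofs use neither.

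Section 2 proves a duality between inscribed ellipses and systems of barycentric coordinates. Section 3 turns the coordinates into an iteration, and §4 turns the ellipses into a lower bound. Section 5 removes the need to know $K$, and §6 gives examples.

We use the following notation:

- $\|\cdot\|$ is the 2-norm, and $\|v\|_M=(v^*Mv)^{1/2}$.
- $W(A)=\{v^*Av:\|v\|=1\}$.
- $r_n=b-Ax_n$.
- $P_X$ is the orthogonal projector onto a subspace $X$.
- $D(\tau,p)=\{z:|\tau-z|\le p|\tau+z|\}$, for $\tau\ne0$ and $0\le p<1$.

The set $D(\tau,p)$ is the disc with center $\tau(1+p^2)/(1-p^2)$ and radius $2p|\tau|/(1-p^2)$. For $\tau>0$ it has the diameter $[a,L]$, where

$$\tau=\sqrt{aL},\qquad \frac{1+p}{1-p}=\sqrt{L/a}.\tag{1.2}$$

## 2. Ellipses and partitions

Every ellipse $E$ is the convex hull of the image of the unit circle under a function

$$\psi(\zeta)=\psi_1\zeta+\psi_0+\psi_{-1}\zeta^{-1}.$$

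Call $\psi$ *admissible* if $\psi(\omega)\in K$ for all $|\omega|=1$. We claim that

$$\rho(K)=\max\{p\in[0,1]:\ \psi_1+\psi_0p+\psi_{-1}p^2=0\text{ for some admissible }\psi\}.\tag{2.1}$$

The admissible functions form a compact set, and constants give $p=0$, so the maximum exists. It is less than 1 because $\psi(1)\neq0$. For $p>0$ the equation says that $\psi(1/p)=0$.

Suppose $\psi$ is nonconstant and $|\psi_1|\ge|\psi_{-1}|$. Then $\psi$ maps $|\zeta|>1$ conformally onto the exterior of $E$, so it has exactly one zero there, of modulus $1/\gamma(E)$. Every ellipse other than a point has such a parametrization, and a rotation of $\zeta$ makes the zero positive. If instead $|\psi_1|<|\psi_{-1}|$, the same reasoning applies to $\psi(1/\zeta)$. The quadratic in (2.1) then has one root of modulus $1/\gamma(E)$, and the other has modulus $|\psi_1/\psi_{-1}|\gamma(E)<\gamma(E)$. This proves (2.1).

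Compactness in (2.1) also shows that

$$\rho\big(K+\{|z|\le\eta\}\big)\downarrow\rho(K)\quad\text{as }\eta\downarrow0.\tag{2.2}$$

We now introduce the dual objects. A *partition* of $K$ consists of nodes $z_1,\dots,z_m\in\mathbb C$ and real-valued affine functions

$$\ell_j(z)=h_j+c_jz+\bar c_j\bar z,\qquad h_j\in\mathbb R,$$

such that

$$\ell_j(z)\ge0,\qquad\sum_j\ell_j(z)=1,\qquad\sum_jz_j\ell_j(z)=z\qquad(z\in K).\tag{2.3}$$

The barycentric coordinates of a triangle containing $K$ are an example. We say that the partition has *factor* $p$ if its nodes lie in some disc $D(\tau,p)$.

**THEOREM 2.** *Every nonempty compact convex set $K$ with $0\notin K$ has a partition with factor $\rho(K)$ and at most five nodes.*

*Proof.* Suppose first that $K$ has an interior point, and fix $p$ with $\rho(K)<p<1$. For $(u,v)\in\mathbb C^2$ put

$$\psi_{u,v}(\zeta)=(1-p\zeta)(u+v\zeta^{-1}).$$

By (2.1), none of these functions is admissible. Consider all the inequalities $\ell(\psi_{u,v}(\omega))\ge0$, where $|\omega|=1$ and $\ell$ is real affine and nonnegative on $K$. They are linear inequalities in $(u,v)\in\mathbb R^4$ with no common solution.

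Finitely many of them confine $(u,v)$ to a bounded set: take $\omega=\pm1$ and the sides of a square containing $K$. By compactness, some finite subsystem has no solution. By Helly's theorem, at most five inequalities suffice. We apply Farkas's lemma to these and absorb the nonnegative multipliers into the functions $\ell_j$, obtaining

$$\sum_{j=1}^m\ell_j(\psi_{u,v}(\omega_j))=-1\quad\text{for all }u,v,\qquad m\le5.$$

Separating the constant and linear parts gives

$$\sum_jh_j=-1,\qquad\sum_jc_j(1-p\omega_j)(u+v\bar\omega_j)=0\quad\text{for all }u,v.\tag{2.4}$$

The choice $(u,v)=(1,-p)$ shows that $\sum_j|1-p\omega_j|^2\ell_j(z)$ is a constant $S$. The $\ell_j$ do not all vanish identically, so evaluation at an interior point of $K$ gives $S>0$. Define

$$\lambda_j=S^{-1}|1-p\omega_j|^2\ell_j,\qquad\xi_j=\frac{1+p\omega_j}{1-p\omega_j}.$$

The $\lambda_j$ are nonnegative on $K$ and sum to 1, and

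$$\sum_j\xi_j\lambda_j(z)=S^{-1}\sum_j(1+p\omega_j)(1-p\bar\omega_j)\,\ell_j(z).$$

The coefficient of $\bar z$ on the right is zero, by the complex conjugate of (2.4) with $(u,v)=(1,p)$. The constant term has real part $-(1-p^2)/S$. Hence there are $\mu,\beta\in\mathbb C$ with $\operatorname{Re}\beta>0$ such that

$$\sum_j(\xi_j+\beta)\lambda_j(z)=\mu z.$$

The left side has positive real part on $K$, so $\mu\ne0$. Thus the functions $\lambda_j$ and the nodes $z_j=(\xi_j+\beta)/\mu$ form a partition.

The points $\xi_j$ lie in $D(1,p)$. Translation by $\beta$ increases the modulus of the center of this disc without changing its radius. So the nodes lie in a disc whose radius is at most $2p/(1+p^2)$ times the modulus of its center. Such a disc is contained in a concentric disc $D(\tau,p)$.

Now let $p\downarrow\rho(K)$. The coefficients of the $\lambda_j$ remain bounded, since $0\le\lambda_j\le1$ on a set with interior. By (2.3), $K\subseteq D(\tau,p)$. This keeps $\tau$ away from $0$ and $\infty$ and keeps the nodes bounded. A convergent subsequence gives a partition with factor $\rho(K)$.

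It remains to treat a segment $K=[z_1,z_2]$, possibly a point. Use its endpoints as nodes, with the linear interpolation weights. Choose square roots with $\operatorname{Re}(\sqrt{z_2}/\sqrt{z_1})>0$, and set

$$\tau=\sqrt{z_1}\sqrt{z_2},\qquad t=\frac{\sqrt{z_2}-\sqrt{z_1}}{\sqrt{z_2}+\sqrt{z_1}}.\tag{2.5}$$

Both nodes lie in $D(\tau,|t|)$. The function $\frac14(\sqrt{z_1}+\sqrt{z_2})^2(1-t\zeta)(1-t/\zeta)$ parametrizes $K$, so $|t|=\gamma(K)=\rho(K)$. ∎

## 3. The barycentric iteration

Take a partition of $K$ with nodes in $D(\tau,p)$, and define

$$B_j=h_jI+c_jA+\bar c_jA^*,\qquad t_j=\frac{\tau-z_j}{\tau+z_j}.$$

Then $|t_j|\le p$, and $v^*B_jv=\ell_j(v^*Av)$ for unit vectors $v$. A complex matrix is determined by its quadratic form, so $W(A)\subseteq K$ implies

$$B_j\succeq0,\qquad\sum_jB_j=I,\qquad\sum_jz_jB_j=A.\tag{3.1}$$

These are the only properties used in this section. In particular, the $B_j$ need not commute. The iteration is given in Fig. 1.

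> $x_{-1}:=0;\quad d_0:=b/\tau;\quad w_1:=\dots:=w_m:=0$
>
> For $n:=0,1,2,\dots$
>
> $\qquad x_n:=x_{n-1}+d_n$
>
> $\qquad w_j:=h_jd_n+c_jAd_n+\bar c_jA^*d_n-t_jw_j\quad(1\le j\le m)$
>
> $\qquad d_{n+1}:=2\sum_jt_jw_j$

FIG. 1. *The barycentric iteration. It stores $x$, $d$, $Ad$, $A^*d$, and the $m$ vectors $w_j$. The iterate $x_n$ is available after $n$ steps, and its residual, by (3.2), after $n+1$ steps.*

For an $m$-tuple of vectors $u=(u_1,\dots,u_m)$ define

$$(Vu)_j=2\sum_it_iB_iu_i-t_ju_j,\qquad\Gamma u=\sum_j(\tau-z_j)B_ju_j,\qquad Q(u)=\sum_ju_j^*B_ju_j.$$

Let $u^{(0)}=(b/\tau,\dots,b/\tau)$ and $u^{(n)}=V^nu^{(0)}$. By induction, $w_j=B_ju_j^{(n)}$ at the end of pass $n$, and $u_j^{(n+1)}=d_{n+1}-t_ju_j^{(n)}$.

We first identify the residual. Clearly $\Gamma u^{(0)}=b-Ab/\tau=r_0$. For any $u$, writing $d=2\sum_it_iB_iu_i$, we have

$$\Gamma Vu=\tau d-Ad-\sum_jt_j(\tau-z_j)B_ju_j=\sum_jt_j(\tau+z_j)B_ju_j-Ad=\Gamma u-Ad.$$

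Therefore

$$r_n=\Gamma u^{(n)}=\sum_j(\tau-z_j)w_j.\tag{3.2}$$

Next, $V$ contracts $Q$. In the expansion of $\sum_j(d-t_ju_j)^*B_j(d-t_ju_j)$, the term $\|d\|^2$ cancels the cross terms, leaving

$$Q(Vu)=\sum_j|t_j|^2u_j^*B_ju_j\le p^2Q(u).\tag{3.3}$$

Finally, put $y_j=(\tau-z_j)u_j^{(n)}$, so that $r_n=\sum_jB_jy_j$. A similar expansion gives

$$Q(y)-\|r_n\|^2=\sum_j(y_j-r_n)^*B_j(y_j-r_n)\ge0.\tag{3.4}$$

We have $Q(u^{(0)})=\|b\|^2/|\tau|^2$ and

$$|\tau-z_j|=\frac{2|\tau t_j|}{|1+t_j|}\le\frac{2p|\tau|}{1-p}.$$

Together with (3.3) and (3.4), this proves the following.

**THEOREM 3.** *If $W(A)\subseteq K$, the barycentric iteration for a partition of $K$ with factor $p$ satisfies*

$$\|r_n\|\le\frac{2p^{n+1}}{1-p}\,\|b\|.\tag{3.5}$$

We now remove the factor $1/(1-p)$. It is absent when the residual is measured in a weaker norm, and a short sequence of shifted solves converts that norm into the 2-norm.

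Multiply the system by a scalar of modulus one so that $\tau>0$, and take $a,L$ from (1.2). The Hermitian part $M=\sum_j(\operatorname{Re}z_j)B_j$ of $A$ satisfies $aI\preceq M\preceq LI$. Since $\|x\|_M^2=\operatorname{Re}x^*Ax$,

$$\|x\|_M\le\|Ax\|_{M^{-1}}\quad\text{for all }x.\tag{3.6}$$

The identity $1-|t_j|^2=4\tau\operatorname{Re}z_j/|\tau+z_j|^2$ gives

$$|\tau+z_j|^2\le\frac{4\tau\operatorname{Re}z_j}{1-p^2},\qquad|\tau-z_j|\le p|\tau+z_j|.\tag{3.7}$$

By the Cauchy–Schwarz inequality for the form $Q$, we have $|v^*\Gamma u|^2\le Q(u)\sum_j|\tau-z_j|^2v^*B_jv$ for every $v$. Hence

$$\|\Gamma u\|_{M^{-1}}^2\le\frac{4p^2\tau}{1-p^2}Q(u),\qquad\text{and so}\qquad\sqrt a\,\|r_n\|_{M^{-1}}\le2p^{n+1}\|b\|.\tag{3.8}$$

We also need an estimate with the weaker norm on both sides. Let $x=A^{-1}b$ and $\hat u_j=(\tau+z_j)x/(2\tau)$. Substitution shows that $\hat u-V\hat u=u^{(0)}$. By (3.6) and (3.7),

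$$Q(\hat u)\le\frac{\|b\|_{M^{-1}}^2}{\tau(1-p^2)}.$$

The average of $x_0,\dots,x_{k-1}$ has residual $\bar r=k^{-1}\Gamma(\hat u-V^k\hat u)$. Thus (3.3) and (3.8) give

$$\|\bar r\|_{M^{-1}}\le\frac{4p}{k(1-p^2)}\|b\|_{M^{-1}}\le\frac{\sqrt{L/a}}{k}\|b\|_{M^{-1}}.\tag{3.9}$$

This average and its residual are both available after $k$ steps.

Let $\sigma_i=4^ia$, and let $J$ be the least index with $\sigma_J\ge L$. The matrix $A+\sigma_iI$ satisfies (3.1) with the same $B_j$ and with nodes in the disc with diameter $[a+\sigma_i,L+\sigma_i]$. Its Hermitian part is $M_i=M+\sigma_iI$.

Start with $b_0=r_n$. For $i=0,\dots,J-1$, use (3.9) to find $v_i$ such that

$$b_{i+1}=b_i-(A+\sigma_iI)v_i,\qquad\|b_{i+1}\|_{M_i^{-1}}\le\tfrac14\|b_i\|_{M_i^{-1}}.$$

Stage $i$ takes at most $\lceil4\sqrt{2L/\sigma_i}\,\rceil\le7\sqrt{L/\sigma_i}$ steps, and all stages together take at most $14\sqrt{L/a}$.

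Put $\nu_i=\sqrt{\sigma_i}\,\|b_i\|_{M_i^{-1}}$. Then $\nu_{i+1}\le\nu_i/2$, and $\nu_0\le2p^{n+1}\|b\|$ by (3.8). By (3.6) for the shifted matrix,

$$\sigma_i\|v_i\|\le\sqrt{\sigma_i}\,\|v_i\|_{M_i}\le\sqrt{\sigma_i}\,\|b_i-b_{i+1}\|_{M_i^{-1}}\le\tfrac54\nu_i.$$

Also $\|b_J\|\le\sqrt2\,\nu_J$, because $M_J\preceq2\sigma_JI$. The vector $x_n+\sum_iv_i$ has residual $b_J+\sum_i\sigma_iv_i$, whose norm is therefore at most $\frac52\nu_0\le5p^{n+1}\|b\|$.

Let $q=1+\lfloor14(1+p)/(1-p)\rfloor$. We have shown that a total of $n\ge q$ steps gives relative residual at most $5p^{n-q+1}$. For $n<q$ the zero vector satisfies the same bound. If $p\ge\frac12$, then $\log(1/p)\le(1-p)/p$ gives $p^{-q}\le2e^{42}$. If $p<\frac12$, the prefactor in (3.5) is already at most 4. This yields an absolute constant $C$, which we have not tried to make small.

With Theorem 2, the proof of Theorem 1(a) is complete.

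## 4. The lower bound

Let $\rho=\rho(K)>0$, and let $\psi$ attain the maximum in (2.1). We take

$$A=\psi_1U+\psi_0I+\psi_{-1}U^*,$$

where $U$ is a Haar-distributed unitary matrix of dimension $N$. Then $A$ is normal and $W(A)\subseteq K$. The matrix $U$ plays the part of the circulant shift in Example C of [15], with the basis hidden. We reveal it gradually, as is done for products on one side in [9].

The plan is to build, as the algorithm runs, a vector $f$ that acts like a left null vector of $A$ on everything queried so far and whose norm grows by at most about $1/\rho$ per step.

Fix $n$, a bound $s$ on the number of vectors per step, and an integer $k$ to be chosen later. By conditioning on the algorithm's random choices we may assume it is deterministic. The symbols $\approx$ and $\lesssim$ denote equality and inequality up to errors that tend to zero in probability as $N\to\infty$, uniformly over algorithms.

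At any time, $U$ has been revealed on a subspace $\mathcal D$, with image $\mathcal R=U\mathcal D$. Initially $\mathcal D=\{0\}$ and $f$ is a fixed unit vector. There are two kinds of move. In each, $X$ is a subspace of dimension at most $s$ determined by the past.

- *Forward move.* Here $X\subseteq\mathcal D^\perp$. Reveal $U$ on $X$, let $Y=UX$, and set
$$\mathcal D'=\mathcal D\oplus X,\qquad\mathcal R'=\mathcal R\oplus Y,\qquad f'=f+\rho^{-1}UP_Xf.$$
- *Backward move.* Here $X\subseteq\mathcal R^\perp$. Reveal $U^*$ on $X$, let $Y=U^*X$, and set
$$\mathcal D'=\mathcal D\oplus Y,\qquad\mathcal R'=\mathcal R\oplus X,\qquad f'=f+\rho U^*P_Xf.$$

We shall make $k+2n+2$ moves, so $\dim\mathcal D$ and $\|f\|$ are bounded independently of $N$.

By induction and the invariance of Haar measure, the restriction $U:\mathcal D^\perp\to\mathcal R^\perp$ is a uniformly distributed isometry, conditionally on the past. So $Y$ is uniformly distributed in $\mathcal R^\perp$ or in $\mathcal D^\perp$, according to the kind of move. For any unit vector $v$ determined by the past, it follows that $\mathbb E\|P_Yv\|^2\le s/(N-\dim\mathcal D)$. Consequently

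$$\|P_YP_Z\|\approx0\tag{4.1}$$

for every subspace $Z$ of bounded dimension determined by the past.

We claim that at all times

$$P_{\mathcal R}f\approx\rho^{-1}UP_{\mathcal D}f.\tag{4.2}$$

This holds initially. By (4.1), a forward move adds approximately $\rho^{-1}UP_Xf$ to each side, and a backward move adds approximately $P_Xf$ to each side. This proves the claim.

Put $F=\|P_{\mathcal D^\perp}f\|^2$, which is initially 1. A backward move does not increase $F$, since it enlarges $\mathcal D$ and $f'-f\in\mathcal D'$. After a forward move, (4.1) gives

$$F'\approx F-\|P_Xf\|^2+\rho^{-2}\|P_Xf\|^2\le\rho^{-2}F.$$

Moreover, (4.2) gives $\|f\|^2\ge\|P_{\mathcal R}f\|^2\approx\rho^{-2}(\|f\|^2-F)$. After $j$ forward moves, therefore,

$$\|f\|^2\lesssim\frac{F}{1-\rho^2}\lesssim\frac{\rho^{-2j}}{1-\rho^2}.\tag{4.3}$$

To choose the right-hand side, make $k$ backward moves, each with $X$ spanned by $P_{\mathcal R^\perp}f$. By (4.1), each move approximately multiplies $\|P_{\mathcal R^\perp}f\|^2$ by $\rho^2$ and adds the new value to $\|f\|^2$. Let $b$ be the resulting vector $f$. Then

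$$\|b\|^2\approx1+\rho^2+\dots+\rho^{2k}.\tag{4.4}$$

The distribution of $(A,b)$ does not depend on the algorithm.

Now run the algorithm. Suppose the vectors of a step span $Z$. Make a forward move with $X=P_{\mathcal D^\perp}Z$, then a backward move with $X=P_{\mathcal R^\perp}Z$. Afterwards $Z\subseteq\mathcal D\cap\mathcal R$, so the requested products with $A$ and $A^*$ are determined. When the algorithm returns $x$, make one more such pair of moves with $Z$ spanned by $x$.

There have been $n+1$ forward moves. By (4.1), every increment to $f$ since the choice of $b$ is approximately orthogonal to $b$. Hence $f^*b\approx\|b\|^2$.

We need only consider the event $\|b-Ax\|\le\|b\|$. On this event $\|x\|\le2\|b\|/\operatorname{dist}(0,K)$, so $x$ is bounded. Since $x\in\mathcal D\cap\mathcal R$, relation (4.2) gives $f^*Ux\approx\rho^{-1}f^*x$ and $f^*U^*x\approx\rho f^*x$. Thus

$$f^*Ax\approx\psi(1/\rho)\,f^*x=0,$$

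and so $\|f\|\,\|b-Ax\|\gtrsim\|b\|^2$. By (4.3) and (4.4),

$$\frac{\|b-Ax\|}{\|b\|}\gtrsim\rho^{n+1}\sqrt{1-\rho^{2k+2}}.$$

Taking $k$ large and then $N$ large proves Theorem 1(b).

Comparing this bound with Theorem 3 as $n\to\infty$ shows that no partition has a factor below $\rho(K)$. So Theorem 2 is one half of a minimax identity:

$$\max_{\text{ellipses }E\subseteq K}\gamma(E)=\min\{p:\ K\text{ has a partition with factor }p\}.\tag{4.5}$$

## 5. A parameter-free version

CGN, GMRES, and CGS need no information about $A$ in advance. We can dispense with such information too, at the price of a larger constant. As in Manteuffel's adaptive Chebyshev method [14], we maintain a convex hull of estimates and restart when it proves too small. Here a failure always exhibits a new point of $W(A)$, because the proof of Theorem 3 uses the positivity of the $B_j$ only on vectors that can be computed.

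Suppose we run Fig. 1 with a partition of a trial set $K'$ that has an interior point but need not contain $W(A)$. The two identities in (2.3) then hold on all of $\mathbb C$, so the two identities in (3.1) remain valid. Store the vectors $u_j^{(n)}$ as well, and in each pass test

(i) whether $(u_j^{(n)})^*w_j\ge0$ for all $j$;

(ii) whether (3.5) holds.

Consider the first pass in which a test fails. If (i) fails, we have a vector $v$ and an index $j$ with $v^*B_jv<0$. If only (ii) fails, then (3.3) and the resulting bound on $Q(y)$ are still valid, so the sum in (3.4) is negative. In that case one of the vectors $v=y_j-r_n$ has $v^*B_jv<0$, and a step applied to $r_n$ identifies it. In either case one further step gives $z=v^*Av/v^*v$. Since $\ell_j(z)<0$, we have $z\in W(A)\setminus K'$.

The method is as follows. Begin with the one-point set $H=\{b^*Ab/b^*b\}$. Divide the remaining steps into epochs $k=1,2,\dots$, of length $2^k$. During epoch $k$, repeat this cycle:

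1. Let $K'$ be the closed neighborhood of $H$ of radius $\operatorname{dist}(0,H)/(k+1)$. Choose a partition of $K'$ by Theorem 2.
2. Apply Fig. 1 to the current residual until a test fails or the epoch ends. Keep the last iterate that passed both tests, if there is one.
3. If a test failed, compute $z$ as above, unless the epoch ends first. Replace $H$ by the convex hull of $H$ and $z$.

The number of stored vectors of length $N$ is bounded by an absolute constant.

**THEOREM 4.** *Let $K\subset\mathbb C\setminus\{0\}$ be compact and convex, and let $\rho(K)<\rho'<1$. There is a constant $C(K,\rho')$ such that, whenever $W(A)\subseteq K$, the last accepted iterate after $n$ steps of this method has residual norm at most $C(K,\rho')(\rho')^n\|b\|$. The method depends on neither $K$ nor $\rho'$.*

*Proof.* Let $a$ and $L$ be the least and greatest moduli in $K$. At all times $H\subseteq W(A)\subseteq K$. The points added in epoch $k$ are separated by at least $a/(k+1)$, so by comparison of areas there are at most $(1+2(k+1)L/a)^2$ of them. Hence the first $n$ steps involve $O(\log^3(n+2))$ cycles, with a constant depending only on $K$.

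Fix $p$ with $\rho(K)<p<\rho'$. By (2.2), $\rho(K')\le p$ in all epochs beyond some $k_0(K,p)$. In those epochs, a cycle that has lasted $q$ steps multiplies the accepted residual norm by at most $2p^{q-3}/(1-p)$, by test (ii).

In the earlier epochs, each $K'$ lies in a rotation of the set $\{\operatorname{Re}z\ge a/2,\ |z|\le2L\}$. So $\rho(K')$ is bounded away from 1, and these epochs contribute a bounded factor.

The relative residual is therefore at most $p^n\exp(O(\log^3(n+2)))$, with a constant depending only on $K$ and $p$. This is $O((\rho')^n)$. ∎

## 6. Three examples

It is convenient to define an effective condition number

$$\kappa_*(K)=\left(\frac{1+\rho(K)}{1-\rho(K)}\right)^2.$$

When it is large, about $\frac12\sqrt{\kappa_*}\log(1/\varepsilon)$ steps are necessary and sufficient for a small tolerance $\varepsilon$, just as for conjugate gradients.

Equations (1.2) and (4.5) give a simple rule. *If $K$ lies in a triangle whose circumscribed disc has a diameter $[a,L]$ with $a>0$, then $\kappa_*(K)\le L/a$.* Such a triangle is no harder than that diameter.

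*Example R: a rectangle.* Suppose the Hermitian part of $A$ has its spectrum in $[a,L]$, with $0<a<L$, and the skew-Hermitian part has norm at most $h$. Then $K=[a,L]+i[-h,h]$. Write an admissible function as

$$\psi(e^{i\theta})=(X_0+X_1\cos\theta+X_2\sin\theta)+i(Y_0+Y_1\cos\theta+Y_2\sin\theta)$$

with real coefficients. We have $X_0+X_1\ge a$, $|X_1|\le(L-a)/2$, and $|Y_2|\le h$. For $\eta>0$ it follows that

$$\operatorname{Re}\psi(e^\eta)=X_0+X_1\cosh\eta+Y_2\sinh\eta\ge a-\tfrac12(L-a)(\cosh\eta-1)-h\sinh\eta.$$

For the ellipse $\frac12(L+a)-\frac12(L-a)\cos\theta-ih\sin\theta$, the value $\psi(e^\eta)$ equals the right side. Hence $\rho(K)=e^{-\eta}$, where $\eta$ is the positive root of

$$\tfrac12(L-a)(\cosh\eta-1)+h\sinh\eta=a.$$

The optimal factor is that of the ellipse through the midpoints of the sides, so the corners cost nothing. This gives the exact form of the order $\sqrt{L/a}+h/a$ familiar from accelerated splitting methods [6], [7].

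*Example S: a sector.* Let $K=\{a\le\operatorname{Re}z\le L,\ |\arg z|\le\varphi\}$, with $0<a<L$ and $0<\varphi<\pi/2$. This set lies in the triangle with apex $a/2$, sides of slope $\pm2\tan\varphi$, and base on the line $\operatorname{Re}z=L$. The circumscribed disc has the diameter

$$\big[\,a/2,\ a/2+(L-a/2)(1+4\tan^2\varphi)\,\big].$$

In the other direction, (2.5) applied to a diagonal of $K$ gives $1-\rho(K)^2\le4\sqrt{a/L}\cos\varphi$. Together these yield

$$\frac1{16}\,\frac La\sec^2\varphi\le\kappa_*(K)\le8\,\frac La\sec^2\varphi.$$

Now consider a normal matrix with eigenvalue moduli in $[1,\kappa]$ and an angular gap $\theta\in(\pi,2\pi)$. After a rotation, its field of values lies in such a set, with $\varphi=\pi-\theta/2$, $a=\cos\varphi$, and $L=\kappa$. This gives the exponent $\frac12$ mentioned in §1.

*Example L: a lens.* For $\kappa>1$ and $0<\varphi<\pi/2$, let $K$ be bounded by the two circular arcs from $1$ to $\kappa$ that meet the real axis at angle $\varphi$. It contains $[1,\kappa]$ and lies in the triangle with vertices $1$ and $\kappa\pm i(\kappa-1)\tan\varphi$. Therefore

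$$\kappa\le\kappa_*(K)\le\kappa\sec^2\varphi.$$

The function $((z-1)/(z-\kappa))^\nu$, with $\nu=\pi/(2\pi-2\varphi)$, maps the exterior of $K$ onto the right half-plane. It sends $\infty$ to $1$ and $0$ to $\kappa^{-\nu}$, so

$$\gamma(K)=\frac{\kappa^\nu-1}{\kappa^\nu+1}.$$

All three classical methods can be slow on the same matrix in this class, and with a random right-hand side. To see this, let $\mu_1$ be harmonic measure at $0$ for the exterior of $K$. If $P$ is a polynomial of degree at most $n$ with $P(0)=1$, then $\log|P|-ng_K$ is subharmonic in the exterior, including at infinity. With Jensen's inequality this gives

$$\int|P|^2\,d\mu_1\ge\gamma(K)^{2n}.$$

The same argument for the interval $[1,\kappa^2]$ gives a probability measure $\mu_2$ on $[1,\kappa]$ with

$$\int|P(z^2)|^2\,d\mu_2\ge\left(\frac{\kappa-1}{\kappa+1}\right)^{2n}.$$

Take diagonal matrices with entries in $K$ whose eigenvalue distributions tend to $(\mu_1+\mu_2)/2$. Let $b$ be Gaussian and the initial guess zero. For fixed $n$, the normalized Gram matrices that define the GMRES and CGN residuals converge in probability, as $N\to\infty$, to positive definite moment matrices of this measure. The limiting relative residuals are therefore at least $2^{-1/2}\gamma(K)^n$ and $2^{-1/2}((\kappa-1)/(\kappa+1))^n$, respectively. The $n$th CGS residual, if it exists, is no smaller than the $2n$th GMRES residual [15, (4.5)]. Table 1 collects the consequences.

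TABLE 1. *Matrix-vector products per unit of $\log(1/\varepsilon)$ for Example L, to leading order in $\kappa$, for small $\varepsilon$ and sufficiently large $N$. Here $\frac12<\nu<1$.*

| Method | Products |
|---|---|
| CGN | at least $\kappa$ |
| GMRES | at least $\frac12\kappa^\nu$ |
| CGS | at least $\frac12\kappa^\nu$ |
| barycentric iteration | at most $\sqrt\kappa\,\sec\varphi$ |

## 7. Conclusions

When the field of values is known to lie in a compact convex set $K$ that excludes the origin, the worst-case speed of GMRES depends on the whole of $K$. With $A^*$ available, the best possible speed depends only on the hardest ellipse inside $K$. This speed is the same for normal and nonnormal matrices, and a recurrence of fixed length attains it. For sets with corners it can exceed that of CGN, GMRES, and CGS by a power of the condition number arbitrarily close to $\frac12$.

These are statements about classes of matrices. As the examples of [15] show, an individual matrix may be much easier than its field of values suggests, and then GMRES or CGN may be faster. We have not analyzed rounding errors. The constant in Theorem 4 comes from a crude packing argument, and it would be useful to know whether a parameter-free method can achieve the bound $C\rho^{n+1}$ with $C$ independent of $K$.
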